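# Optimal Composition for PAC Privacy with a Persistent Secret

Claude

*Autonomous unpublished manuscript*

***Abstract*—PAC Privacy protects a secret random dataset by adding Gaussian noise proportional to the variance of a black-box computation. Iterative algorithms run many adaptively chosen computations. Existing black-box guarantees for them either redraw the secret at every step or recalibrate the noise to the adversary's posterior. We determine what happens when neither is done.**

Suppose the variances are exact and the per-release budgets sum to at most $B$. We prove that an attack can raise its success rate from $p$ to $q$ only if $\mathsf{kl}(p\|q)\le B$. This is the usual PAC Privacy inequality with its arguments reversed. In the worst case over tasks and pool sizes, it is tight for every $p$ and $B$, and no other fixed noise distribution of the same variance does better. We also find the exact worst-case success rate of membership inference under Poisson sampling with rate $1/2$. It is strictly below the rate certified by a mutual information bound of $B$.

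Mutual information itself does not compose: on large pools, the whole secret can be recovered with probability approaching $1-e^{-B}$. Given exact means, a filter with one scalar of state restores an $O(B)$ mutual information bound and intervenes with probability $O(B)$.

## 1. Introduction

PAC Privacy [2], [3] replaces sensitivity analysis by a measurement. A curator draws a secret subset of a data pool, measures how much an algorithm's output varies over such subsets, and adds proportional noise. Sridhar, Zhu and Devadas [1] observed that privacy then becomes a bias-variance problem, and used this to tune ridge regression and gradient descent.

Gradient descent exposes a gap in this framework. Each query depends on earlier answers, and hence on the secret. Its variance under the prior may therefore say little about what it reveals. The main analysis of [1] avoids the problem by drawing a new subset for every release. As its authors point out, this does not protect membership in a single training set. The known black-box remedy keeps one secret and calibrates each release to the adversary's current posterior [5]. To maintain that posterior, [1, Appendix I] replaces Poisson sampling by a list of 1,024 subsets.

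This leaves open the privacy of the simplest procedure: *keep one secret and always calibrate to the prior variance*. We characterize it exactly.

The starting point is a conservation law. For every transcript, the geometric mean of the likelihood ratios of the possible secrets is $e^{-b}$, where $b$ is the budget spent. An adaptive analyst can move likelihood between secrets, but cannot change this mean. Our upper bounds follow from this identity, and our attacks show that they cannot be improved.

**Contributions.** We assume exact variances and total budget at most $B$.

1) We prove that every attack satisfies $\mathsf{kl}(p\|q)\le B$, for any finite secret distribution and any adaptive queries (Theorem 1). As a function of $p$ and $B$, this bound is optimal, and so is Gaussian noise (Theorem 2).
2) We reduce inference about an attribute of the secret to a canonical two-stage experiment (Theorem 3). This yields the exact worst-case success rate of membership inference (Theorem 4).
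3) We show that the gradient descent algorithm of [1] can keep a single secret with no change to its calibration. Its output distribution moves by at most $1-e^{-B}$ in total variation (Corollary 1).
4) We show that the worst-case reconstruction probability tends to $1-e^{-B}$ as the pool grows (Theorem 5). We then restore a mutual information guarantee without tracking a posterior (Theorem 6).

As in [1], the adversary may know the pool. The secret is which subset was drawn.

**Paper Organization.** Section 2 recalls PAC Privacy. Section 3 proves the composition theorem and its optimality. Section 4 treats membership inference, and Section 5 treats reconstruction. Section 6 discusses related work and Section 7 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries on PAC Privacy

The secret $X$ has a known distribution $\mathcal D$ on a finite set $\mathcal X$. *Poisson sampling* from a pool of $n$ records means that $X$ is uniform on $\{0,1\}^n$, where $X_i$ indicates membership of record $i$. Logarithms are natural, $H$ is binary entropy, and

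$$\mathsf{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$

**Definition 1** (Success Rates [2])**.** *An inference task is a criterion $\rho(\hat x,x)\in\{0,1\}$. Its prior success rate is $p=\sup_{\hat x}\Pr[\rho(\hat x,X)=1]$. An adversary who computes $\hat X$ from the releases has posterior success rate $q=\Pr[\rho(\hat X,X)=1]$.*

Under Poisson sampling, membership inference asks for one bit $X_i$ and has $p=1/2$. Reconstruction asks for $X$ and has $p=2^{-n}$.

Two known facts underlie the standard analysis. If $Y$ is released and $q\ge p$, then [2, Theorem 1]

$$\mathsf{kl}(q\|p)\le \mathsf{MI}(X;Y).\tag{1}$$

Also, releasing a fixed scalar $f(X)$ with noise $\mathcal N(0,\mathsf{Var}[f(X)]/(2b))$ gives $\mathsf{MI}(X;Y)\le b$ [3]. We use these facts only for comparison.

**Composition.** The budgets $b$ add if the secret is redrawn for each release [4, Theorem 4.1]. They also add for a persistent secret if every variance is computed under the current posterior [5, Theorem 3.3].

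## 3. Composition with a Persistent Secret

### 3.1. Problem Setup

**Definition 2** (Stateless Mechanism)**.** *The secret $X\sim\mathcal D$ is drawn once. In each round $t=1,\dots,T$, an analyst uses its coins and the earlier releases to choose a function $f_t:\mathcal X\to\mathbb R^{d_t}$ and a matrix $\Gamma_t\succ0$. It receives*

$$Y_t=f_t(X)+\mathcal N(0,\Gamma_t)$$

*at cost*

$$b_t=\tfrac12\operatorname{tr}\big(\Gamma_t^{-1}\,\mathsf{Cov}_{X'\sim\mathcal D}[f_t(X')]\big).$$

*A $B$-analyst satisfies $\sum_t b_t\le B$ on every transcript.*

The horizon is any finite number, and all choices are measurable. For a scalar query, the noise variance is $\mathsf{Var}[f_t]/(2b_t)$, as in Section 2. Coordinates with zero variance are constants and can be released without noise.

The required moments can be computed exactly for sums of per-record gradients. They can also be computed for any black box when $\mathcal D$ is uniform on an explicit list of subsets, as in [6].

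We condition on the analyst's coins and pad queries so that the dimensions are fixed. Define

$$g_t=\Gamma_t^{-1/2}(f_t-\mathbb E_{\mathcal D}f_t),\qquad Z_t=\Gamma_t^{-1/2}(Y_t-\mathbb E_{\mathcal D}f_t).$$

The transcripts $Y$ and $Z$ determine each other. Moreover,

$$Z_t=g_t(X)+\mathcal N(0,I),\qquad \mathbb E_{\mathcal D}\,g_t=0,\qquad b_t=\tfrac12\mathbb E_{\mathcal D}\|g_t\|^2.$$

Let $P$ be the joint law of $(X,Z)$. Let $Q$ be the law under which the $Z_t$ are independent standard Gaussians. Thus $Q$ answers each query with its prior mean plus noise. Given $X=x$, the transcript has density

$$L_x(z)=\exp\sum_{t=1}^T\Big(\langle g_t(x),z_t\rangle-\tfrac12\|g_t(x)\|^2\Big)$$

with respect to $Q$. Here $g_t$ is the query chosen after $z_1,\dots,z_{t-1}$.

### 3.2. Privacy and Utility Guarantees

**Lemma 1** (Conservation Law)**.** *For every transcript $z$,*

$$\mathbb E_{x\sim\mathcal D}\ln L_x(z)=-\sum_t b_t(z).$$

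*Proof.* Fixing $z$ fixes all the queries. The linear terms in $\ln L_x$ average to zero, and the quadratic terms average to $-b_t$. □

**Theorem 1** (Composition)**.** *For every $B$-analyst, inference task and adversary with $q\ge p$,*

$$\mathsf{kl}(p\|q)\le B.$$

*Proof.* Integrating Lemma 1 against $Q$ gives $\mathsf{KL}(\mathcal D\otimes Q\,\|\,P)\le B$. This remains true when the coins of the analyst and adversary are included in both laws. By data processing, every event $E$ satisfies

$$\mathsf{kl}\big((\mathcal D\otimes Q)(E)\,\|\,P(E)\big)\le B.\tag{2}$$

Let $E$ be the event that the attack succeeds. Under $\mathcal D\otimes Q$ the guess is independent of $X$, so $E$ has probability at most $p$. Finally, $\mathsf{kl}(a\|q)$ is decreasing in $a$ on $[0,q]$. □

Since $\mathsf{kl}(p\|q)\ge-H(p)-(1-p)\ln(1-q)$, the bound implies

$$q\le1-\exp\Big(-\frac{B+H(p)}{1-p}\Big).\tag{3}$$

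**Remark.** *For membership inference, write $q=(1+s)/2$. Then*

$$\mathsf{kl}(\tfrac12\|q)=\sum_{j\ge1}\frac{s^{2j}}{2j},\qquad \mathsf{kl}(q\|\tfrac12)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.$$

*Theorem 1 therefore gives $q\le\frac12(1+\sqrt{1-e^{-2B}})$. For every $B>0$, this is strictly stronger than (1) with $\mathsf{MI}\le B$.*

The conservation law also transfers utility guarantees.

**Corollary 1.** *Run a $B$-analyst against the stateless mechanism, and against the version that redraws $X$ in every round. The two transcript distributions have total variation distance at most $1-e^{-B}$.*

*Proof.* By Jensen's inequality and Lemma 1, the first has $Q$-density $\mathbb E_xL_x\ge e^{-B}$. The second has $Q$-density

$$\prod_t\mathbb E_x\exp\big(\langle g_t(x),z_t\rangle-\tfrac12\|g_t(x)\|^2\big)\ge\prod_te^{-b_t}\ge e^{-B}.$$

Both distributions therefore dominate $e^{-B}Q$. □

The gradient descent algorithm of [1] is a $B$-analyst, for any loss and step sizes and any fixed convention for the empty subset. When run on one secret subset, it satisfies Theorem 1. Its expected test accuracy differs from that of the redrawn version by at most $1-e^{-B}$. At $B=2^{-8}$, this is less than $0.4$ percentage points.

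### 3.3. Optimality

All our attacks use one procedure, which applies Wald's sequential test [11] to many small sets of candidates.

**Screening.** Partition $\mathcal X$ into cells $C$ with $0<\mathcal D(C)\le\omega\le1/2$. Fix $\delta\in(0,1]$, a threshold $u>0$, and thresholds $r_C\in[0,r_{\max}]$. For each cell:

1) Repeatedly query $\mathbf 1[X\in C]$ with noise variance $1/(2\delta)$. Each query costs $\delta\mathcal D(C)(1-\mathcal D(C))$.
2) Keep a score that starts at zero. Add $2\delta(Y-\frac12)$ for each answer $Y$.
3) Stop when the score is outside $(-r_C,u)$. Accept the cell if the score is at least $u$.

Given $X$, the tests are independent. Let $p_C$ be the acceptance probability when $X\notin C$, and $q_C$ the acceptance probability when $X\in C$.

**Lemma 2.** *Let $\varepsilon=5\sqrt\delta$.*

*(i) For every cell,*

$$e^{-u}(q_C-\varepsilon)\le p_C\le e^{-u}q_C,$$

$$e^{-r_C}(1-p_C-\varepsilon)\le1-q_C\le e^{-r_C}(1-p_C).$$

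*(ii) For every value of $X$ and every $\gamma>0$, the total cost exceeds*

$$\sum_C\mathcal D(C)\big[r_C(1-p_C)-up_C\big]+\varepsilon+\gamma$$

*with probability at most $c\,\omega(1+u)(\gamma^{-1}+\gamma^{-2})$. The constant $c$ depends only on $r_{\max}$.*

Appendix A gives the proof. In each application, the analyst halts if its next query would exceed the budget. This makes it a $B$-analyst with a finite horizon. Part (ii) will show that halting is unlikely.

**Theorem 2** (Optimality)**.** *Let $0<p<q<1$ and $\mathsf{kl}(p\|q)<B$. Under Poisson sampling from any sufficiently large pool, there is a task with prior success rate at most $p$ that a $B$-analyst solves with probability at least $q$.*

*The analyst uses scalar queries. The statement remains true if the standard Gaussian noise variables are replaced by independent copies of any fixed random variable with mean zero and variance one.*

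*Proof.* Choose $0<p'<p$ and $q<q'<1$ with $\mathsf{kl}(p'\|q')<B$. Screen the $N=2^\ell$ cells determined by the first $\ell$ bits of $X$, with

$$u=\ln\frac{q'}{p'},\qquad r_C=r=\ln\frac{1-p'}{1-q'}.$$

As $\delta\to0$, Lemma 2(i) forces $(p_C,q_C)\to(p',q')$, the unique solution of the two limiting linear equations. Also,

$$r(1-p')-up'=\mathsf{kl}(p'\|q').$$

We can therefore fix $\delta$, independently of $N$, so that $p_C<p$, $q_C>q$, and $r(1-p_C)-up_C+\varepsilon<B$.

The task is to list at most $pN$ cells, one of which contains $X$. Its prior success rate is at most $p$. The analyst lists the accepted cells. As $N\to\infty$, this list is short enough with probability tending to one, by the law of large numbers. By Lemma 2(ii), the budget also suffices with probability tending to one. The success rate tends to $q_C>q$.

For another noise distribution, fix this attack with success rate above $q$. Replace each query by $m$ copies with $m$ times the noise variance, and average the answers. The cost is unchanged. For fixed $X$, the outcome depends on finitely many averaged noise values and is locally constant outside a finite union of hyperplanes. By the central limit theorem, the success rate converges to its Gaussian value as $m\to\infty$. □

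## 4. Membership Inference

Theorem 1 is optimal when only the prior success rate is known. A particular task can admit a stronger bound. We now characterize what an analyst can learn about a given attribute.

### 4.1. Canonical Experiments

Let $A=a(X)$ take values in $\{1,\dots,k\}$, with $w_j=\Pr[A=j]>0$.

**Definition 3** (Canonical Experiment)**.** *A canonical experiment with budget $B$ has two stages.*

1) *An analyst interacts with the stateless mechanism using queries that depend only on $A$. Let $z$ be the transcript and $\tau(z)$ its cost.*
2) *The analyst chooses $r_1(z),\dots,r_k(z)\ge0$ with $\tau+\sum_jw_jr_j\le B$. It is then told $A$ with probability $1-e^{-r_A}$, and otherwise receives $\perp$.*

**Theorem 3** (Normal Form)**.**

*(a) For every $B$-analyst, some canonical experiment with budget $B$ can be post-processed to reproduce the analyst's transcript distribution, conditional on each value of $A$.*

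*(b) Under Poisson sampling, let $A$ depend on a fixed set of bits. Fix a canonical experiment with budget $B'<B$ and a tolerance $\eta>0$. For all sufficiently large pools, some $B$-analyst reproduces its output within total variation distance $\eta$, conditional on each value of $A$.*

*Proof of (a).* Take expectations under $\mathcal D$ and define

$$\bar g_t(j)=\mathbb E[g_t\mid A=j],\qquad r_j=\frac12\sum_t\mathbb E\big[\|g_t-\bar g_t(j)\|^2\mid A=j\big].$$

The first stage uses the queries $\bar g_t(A)$ with unit noise. By the law of total variance, $\tau+\sum_jw_jr_j=\sum_tb_t\le B$.

Let $P_j$ be the original transcript law given $A=j$. Let $\bar P_j$ be the first-stage law given $A=j$, and let $\bar L_j$ be its $Q$-density. Jensen's inequality gives

$$\frac{dP_j}{dQ}=\mathbb E[L_X\mid A=j]\ge\exp\mathbb E[\ln L_X\mid A=j]=\bar L_je^{-r_j}.$$

Hence $R_j=P_j-e^{-r_j}\bar P_j$ is a nonnegative measure. Its mass equals the probability of disclosure given $A=j$.

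On receiving $\perp$, output the first-stage transcript. On being told $j$, output a sample from $R_j$, normalized. Given $A=j$, the result has law $e^{-r_j}\bar P_j+R_j=P_j$. □

Part (b) implements the disclosure stage by screening. It is proved in Appendix B.

### 4.2. The Exact Success Rate

Take $A=X_i$ and assume $\Pr[X_i=1]=1/2$. The first-stage cost in Theorem 3(a) is then

$$\tau_i=\frac18\sum_t\Big\|\Gamma_t^{-1/2}\big(\mathbb E_{\mathcal D}[f_t\mid X_i=1]-\mathbb E_{\mathcal D}[f_t\mid X_i=0]\big)\Big\|^2.$$

We call this the *influence cost* of record $i$. It is always at most $B$.

Let $W$ be Brownian motion started at zero, with $\mathsf{Var}[W_t]=2t$. Define

$$V(\beta)=\inf_{\tau\le\beta}\mathbb E\big[e^{\tau-|W_\tau|}\big],$$

where the infimum is over stopping times.

**Lemma 3.** *The function $V$ is nonincreasing and left-continuous. It satisfies:*

*(i) $V(\beta)\ge1-2\sqrt{\beta/\pi}$, with a gap of $O(\beta)$ as $\beta\to0$;*

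*(ii) $V(\beta)$ decreases to $\sqrt2\,e^{-\pi/4}$ as $\beta\to\infty$.*

Appendix C gives the proof.

**Theorem 4** (Membership Inference)**.** *Let $0<\beta\le B$ and $\Pr[X_i=1]=1/2$. Suppose a $B$-analyst satisfies $\tau_i\le\beta$ on every transcript. Then every adversary guesses $X_i$ correctly with probability at most*

$$\Psi(\beta,B)=1-\tfrac12e^{-2B}V(\beta).$$

*Under Poisson sampling, this is the supremum over pool sizes and such analysts. In particular, $\Psi(B,B)$ is the supremum over all $B$-analysts.*

*Proof.* Consider a canonical experiment. Its centered queries satisfy $\bar g_t(1)=-\bar g_t(0)=a_t$. Put

$$S=\sum_t\langle a_t,Z_t\rangle,\qquad \tau=\tfrac12\sum_t\|a_t\|^2.$$

Then $\bar L_1=e^{S-\tau}$ and $\bar L_0=e^{-S-\tau}$. An optimal adversary errs only after $\perp$. Its error probability is

$$\tfrac12\,\mathbb E_Q\min\big\{e^{S-\tau-r_1},\,e^{-S-\tau-r_0}\big\}.$$

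The constraint is $r_0+r_1\le2(B-\tau)$. The error is smallest when this entire amount is assigned to the less likely value. It then equals

$$\tfrac12e^{-2B}\,\mathbb E_Q\big[e^{\tau-|S|}\big].\tag{4}$$

*Upper bound.* Generate $Z\sim Q$ as follows. In round $t$, run $W$ for an additional time $\|a_t\|^2/2$ and use its increment as $\langle a_t,Z_t\rangle$. Take the components of $Z_t$ orthogonal to $a_t$ from independent auxiliary Gaussians.

Each duration is known when its round begins, so the strong Markov property gives the correct law. Conditional on the auxiliary randomness, $\tau\le\beta$ is a stopping time and $S=W_\tau$. Thus (4) is at least $\frac12e^{-2B}V(\beta)$. Theorem 3(a) transfers this bound to the original analyst.

*Lower bound.* Fix $0<\beta'<\beta$, a budget $B'\in[\beta',B)$, and a stopping time bounded by $\beta'$. Round it up to a grid of mesh $h=\beta'/m$. By dominated convergence, the change in $\mathbb E[e^{\tau-|W_\tau|}]$ vanishes as $m\to\infty$.

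An analyst implements the rounded rule by repeatedly querying $\sqrt{2h}\,(2X_i-1)$ with unit noise. Under $Q$, the partial sums of $S$ are distributed as $W$ on the grid. The analyst supplies the intervening Brownian bridges from its own coins.

By (4), canonical experiments with budget $B'$ and $\tau\le\beta'$ therefore approach success rate $\Psi(\beta',B')$. Theorem 3(b) realizes them. Appendix B shows that the added influence cost tends to zero, so $\tau_i\le\beta$ holds for large pools. Let $\beta'\uparrow\beta$ and $B'\uparrow B$. □

By Lemma 3,

$$\Psi(B,B)=\tfrac12+\sqrt{B/\pi}+O(B)\qquad(B\to0),$$

$$1-\Psi(B,B)\sim\frac{e^{-\pi/4}}{\sqrt2}\,e^{-2B}\qquad(B\to\infty).$$

At $B=1/4$, Lemma 3(ii) bounds the success rate by $80.5\%$, compared with about $84\%$ from (1). At $B=1$ it gives $95.7\%$, whereas (1) is vacuous.

### 4.3. Consequences for Privacy-Conscious Design

Lemma 3(i) gives the convenient bound

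$$\Psi(\beta,B)\le\tfrac12+B+\sqrt{\beta/\pi}.$$

Only the influence cost appears under the square root. Under Poisson sampling, Bessel's inequality for the orthonormal functions $2X_i-1$ gives $\sum_i\tau_i\le B$ on every transcript. A curator can enforce $\max_i\tau_i\le\beta$ when choosing the noise.

If these costs are negligible, a target advantage $\eta$ permits $B\approx\eta$, whereas (1) requires $B\approx2\eta^2$. For example, if $\beta\le10^{-4}B$, then $B=0.029$ certifies a success rate of at most $53\%$. Equation (1) requires $B\approx0.0018$. The noise variance in the bias-variance objective of [1] is then about sixteen times smaller.

## 5. Reconstruction and Mutual Information

### 5.1. Mutual Information Does Not Compose

Bound (3) does not tend to zero with the prior success rate. This reflects an actual attack.

**Theorem 5** (Reconstruction)**.** *Fix $B>0$. Under Poisson sampling, the supremum over $B$-analysts of the probability of recovering $X$ tends to $1-e^{-B}$ as $n\to\infty$. Every fixed smaller probability is attained, for large $n$, with $O(n^2)$ scalar queries. Consequently, $\mathsf{MI}(X;Y)$ can be at least $(1-e^{-B}-o(1))\,n\ln2$.*

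*Proof.* The upper bound is (3) with $p=2^{-n}$.

For the attack, fix $0<r<B$ and choose $\delta$ with $r+\varepsilon<B$. Screen the $N\in[n^2,2n^2)$ cells determined by the first $\lceil2\log_2n\rceil$ bits. Use $r_C=r$ and $u=2\ln N$.

By Lemma 2, the true cell is accepted with probability at least $1-e^{-r}$. The probability that any false cell is accepted is at most $Ne^{-u}=1/N$. With probability tending to one, a fixed positive amount of budget remains. Screening uses at most $2BN/\delta$ queries.

Suppose exactly one cell $C$ is accepted. For each $i$, query $X_i\mathbf 1[X\in C]$ with noise variance $1/(16\ln n)$, and round the answer. These queries cost at most $8n\ln n/N=o(1)$ in total. If $X\in C$, each bit is wrong with probability at most $n^{-2}$.

Thus $X$ is recovered with probability at least $1-e^{-r}-o(1)$. Let $r\uparrow B$. Finally, by Fano's inequality, recovery with probability $q$ implies $\mathsf{MI}(X;Y)\ge(qn-1)\ln2$. □

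### 5.2. A Likelihood Filter

The attack makes the likelihood ratio of the true secret very large. The curator knows the secret and can monitor this one number.

**Definition 4** (Likelihood Filter)**.** *Fix $K>1$. Let $L_{X,t}$ be the product of the first $t$ factors of $L_X$. Answer as in Definition 2 up to and including the first round in which $L_{X,t}>K$. In all later rounds, release $\mathbb E_{\mathcal D}f_t+\mathcal N(0,\Gamma_t)$. The switch is not announced.*

The filter needs the exact prior mean of each query. It does not need a posterior or a list of possible secrets.

**Theorem 6.** *Against every $B$-analyst, the filtered mechanism satisfies*

$$\mathsf{MI}(X;Y)\le KB.$$

*It can be coupled to agree with the stateless mechanism, on the same secret, except with probability*

$$\zeta\le\frac{B}{1-(1+\ln K)/K}.$$

*Moreover, $\zeta\le1-e^{-B}+o(1)$ as $K\to\infty$, uniformly over secret distributions and analysts.*

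*Proof.* Let $E_{x,t}$ be the event that $L_{x,s}\le K$ for all $s<t$. Let $\tilde P_x$ be the filtered transcript law given $X=x$. Under $\tilde P_x$, the conditional mean of $Z_t$ is $g_t(x)\mathbf 1_{E_{x,t}}$. On $E_{x,t}$, the first $t-1$ releases have $Q$-density $L_{x,t-1}\le K$. The chain rule gives

$$\begin{aligned}
\mathsf{MI}(X;Y)&\le\mathbb E_x\,\mathsf{KL}(\tilde P_x\|Q)\\
&=\mathbb E_Q\sum_t\mathbb E_x\Big[L_{x,t-1}\mathbf 1_{E_{x,t}}\tfrac12\|g_t(x)\|^2\Big]\le KB.
\end{aligned}$$

Use the same secret and noise in both mechanisms. They agree unless $L_{X,t}$ exceeds $K$. Let this crossing event have probability $\zeta$ under $P$ and probability $a$ under $\mathcal D\otimes Q$. Changing measure at the first crossing gives $\zeta\ge Ka$. By (2),

$$B\ge\mathsf{kl}(a\|\zeta)\ge\mathsf{kl}(\zeta/K\,\|\,\zeta)\ge\zeta\Big(1-\frac{1+\ln K}{K}\Big).$$

The last step uses $\mathsf{kl}(v\|\zeta)\ge v\ln(v/\zeta)+\zeta-v$. The final claim follows by applying (3) to $(a,\zeta)$, since $a\le1/K$. □

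Taking $K=e$ gives $\mathsf{MI}\le eB$ and $\zeta<4B$. The filter is therefore most useful for small budgets.

**Remark.** *The limiting intervention probability $1-e^{-B}$ is optimal. Suppose a mechanism agrees with the stateless one, against every $B$-analyst, except with a fixed smaller probability. Under Poisson sampling, the attack of Theorem 5 still succeeds with probability bounded away from zero. That mechanism has mutual information $\Omega(n)$.*

## 6. Related Work

**Composition in PAC Privacy.** Xiao and Devadas [2] formulate PAC Privacy for general $f$-divergences, so the reversed divergence fits their definition. Xiao [4] proves composition for independent secrets, and for a persistent secret under a worst-case divergence assumption.

The closest result is that of Zhu, Sridhar and Devadas [5], who obtain additive mutual information through posterior calibration. Their guarantee is stronger than Theorem 1 for tasks with very small prior success rates. Theorem 5 shows that some change to the stateless mechanism is necessary there. For membership inference, Theorem 4 shows that no change is needed. Residual-PAC Privacy [18] addresses a different issue, the slack in Gaussian bounds on mutual information.

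**Composition in Differential Privacy.** Kairouz, Oh and Viswanath [7] obtain optimal composition by reducing every mechanism to a canonical one. Theorem 3 follows that approach. Our variance assumption holds only on average over secrets, and the disclosure stage accounts for this difference. Smith and Thakurta [13] use a Brownian representation for fully adaptive Gaussian composition. Privacy filters were introduced by Rogers et al. [14] and extended to individual accounting by Feldman and Zrnic [15].

**Adaptive Testing and Data Analysis.** Averaging the divergence *from* a null experiment over alternatives is a standard technique in lower bounds for bandits [8] and adaptive sensing [9]. The proof of Theorem 1 is an instance of it. The resulting quantity is related to lautum and umlaut information [10], [19]. Screening uses Wald's test [11], as in sequential sparse recovery [12]. Our contribution is to identify this divergence with the cost of PAC calibration and to derive matching bounds under a budget that holds on every transcript.

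Feldman and Steinke [16] calibrate noise to variance for adaptive statistical queries. Bassily and Freund [17] study adaptive composition for concentrated queries. We assume neither additivity nor tail bounds.

## 7. Conclusions

Calibration to exact prior variances composes under adaptive queries with a persistent secret. Its optimal general guarantee is $\mathsf{kl}(p\|q)\le B$. Membership inference is better protected than a mutual information bound of $B$ would certify, while reconstruction can succeed with probability close to $1-e^{-B}$. A likelihood filter restores a mutual information guarantee.

Our attacks use queries that single out small sets of secrets, so restricted classes such as gradient sums may admit stronger bounds. We have not analyzed estimation error in the variances. Our results also do not address the differential privacy questions posed in [1].

## Appendix A. Proof of Lemma 2

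*Proof.* Fix a cell and write $r=r_C$. Use subscripts $0$ and $1$ for the cases $X\notin C$ and $X\in C$. The score $S_m$ is the log-likelihood ratio between these cases. Its increments are $\mathcal N(-\delta,2\delta)$ in case $0$ and $\mathcal N(\delta,2\delta)$ in case $1$.

Let $M$ be the number of queries to the cell. Markov's inequality for $e^{S_m/2}$ gives

$$\Pr\nolimits_0[M>m]\le\Pr\nolimits_0[S_m>-r]\le e^{r/2-m\delta/4}.\tag{5}$$

The analogous bound holds in case $1$ with $u$ in place of $r$. Thus $M$ has finite mean in both cases.

Let $O\ge0$ be the overshoot past the threshold that is crossed. The mean excess of a Gaussian above a level decreases with the level and increases with the Gaussian's mean. Condition on the exit time, the preceding score and the side of exit. In either case, with $G\sim\mathcal N(\delta,2\delta)$,

$$\mathbb E[O]\le\mathbb E[G\mid G>0]\le2\mathbb E|G|\le\varepsilon.$$

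If $r=0$, then $M=O=0$ and this bound is immediate.

Changing measure at time $M$ gives

$$p_C=e^{-u}\,\mathbb E_1[e^{-O};\text{accept}],\qquad 1-q_C=e^{-r}\,\mathbb E_0[e^{-O};\text{reject}].$$

Since $1-O\le e^{-O}\le1$, part (i) follows.

Wald's identity gives

$$0\le\delta\,\mathbb E_0M=-\mathbb E_0S_M\le r(1-p_C)-up_C+\varepsilon,$$

and similarly $\delta\,\mathbb E_1M\le u+\varepsilon$. By (5), $\mathbb E_0(\delta M)^2\le c'$ for a constant $c'$ depending only on $r_{\max}$.

Now fix $X$. The total cost is at most $\sum_C\mathcal D(C)\delta M_C$. The terms for false cells are independent. Their sum has mean at most

$$\sum_C\mathcal D(C)\big[r_C(1-p_C)-up_C\big]+\varepsilon$$

and variance at most $c'\sum_C\mathcal D(C)^2\le c'\omega$. The term for the true cell has mean at most $\omega(u+5)$. Apply Chebyshev's inequality to the sum and Markov's inequality to the remaining term, each at level $\gamma/2$. This proves (ii). □

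## Appendix B. Proof of Theorem 3(b)

*Proof.* Run the first stage of the canonical experiment and obtain $z$. Choose $\ell$ bits on which $A$ does not depend, and let $N=2^\ell$. The value of $A$ and these bits define $kN$ cells. A cell with attribute value $j$ has probability $w_j/N$.

Screen these cells with $u=2\ln N$, using $r_C=r_j(z)$ for cells with value $j$. These lower thresholds are at most $B/\min_jw_j$. Choose $\delta$ so that $\varepsilon<\frac12\min\{\eta,B-B'\}$. If exactly one cell is accepted, output $z$ and that cell's attribute value. Otherwise output $(z,\perp)$.

We have $\tau+\sum_jw_jr_j\le B'$. By Lemma 2(ii), the budget suffices with probability $1-o(1)$ as $N\to\infty$, uniformly in $z$ and $X$.

By Lemma 2(i), the probability of accepting any false cell is at most $k/N$. Given $z$ and $A=j$, the true cell is accepted with probability within $\varepsilon+N^{-2}$ of $1-e^{-r_j(z)}$. The output is therefore within $\varepsilon+o(1)$ of the canonical output in total variation. For large $N$, this is less than $\eta$.

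Finally, suppose $A=X_i$, as in Theorem 4. A cell of probability $\omega=1/(2N)$ has an indicator with variance $\omega(1-\omega)$. Its conditional mean given $X_i$ has variance $\omega^2$. Screening therefore adds at most $B\omega/(1-\omega)$ to $\tau_i$ on every transcript. This tends to zero. □

## Appendix C. Proof of Lemma 3

*Proof.* Monotonicity follows from the definition. For left-continuity, replace a stopping time $\tau\le\beta$ by $\tau\wedge\beta'$ and apply dominated convergence as $\beta'\uparrow\beta$.

(i) We have $e^{\tau-|w|}\ge1-|w|$. Since $|W|$ is a submartingale,

$$\mathbb E|W_\tau|\le\mathbb E|W_\beta|=2\sqrt{\beta/\pi}.$$

This gives the lower bound. Taking $\tau=\beta$ and using $e^{-|w|}\le1-|w|+w^2/2$ gives

$$V(\beta)\le e^\beta\big(1-2\sqrt{\beta/\pi}+\beta\big).$$

(ii) Put $c_*=\sqrt2\,e^{-\pi/4}$ and define

$$\varphi(w)=\begin{cases}c_*\cos w,&|w|\le\pi/4,\\ e^{-|w|},&|w|>\pi/4.\end{cases}$$

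This function is continuously differentiable, with a bounded, piecewise continuous second derivative. It satisfies $\varphi''+\varphi\ge0$ away from $\pm\pi/4$. Also $\varphi(w)\le e^{-|w|}$, because $e^w\cos w$ increases on $[0,\pi/4]$.

The generator of $W$ is $d^2/dw^2$. By Itô's formula, $e^t\varphi(W_t)$ is a submartingale. Every bounded stopping time therefore satisfies

$$\mathbb E\,e^{\tau-|W_\tau|}\ge\mathbb E\,e^\tau\varphi(W_\tau)\ge\varphi(0)=c_*.$$

For the matching bound, let $\sigma$ be the exit time of $W$ from $(-\pi/4,\pi/4)$. The process $e^t\cos W_t$ is a martingale, and $\cos W_t\ge1/\sqrt2$ up to time $\sigma$. Thus $\mathbb E\,e^{\sigma\wedge\beta}\le\sqrt2$ for every $\beta$, and hence $\mathbb E\,e^\sigma\le\sqrt2$. Dominated convergence gives

$$\lim_{\beta\to\infty}V(\beta)\le\lim_{\beta\to\infty}\mathbb E\,e^{\sigma\wedge\beta-|W_{\sigma\wedge\beta}|}=e^{-\pi/4}\,\mathbb E\,e^\sigma\le c_*.$$

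□
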